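# The Cost of Learning When Return Distributions Switch Rarely

Claude

*Autonomous unpublished manuscript*

An investor chooses among finitely many assets and observes only the returns she receives. The return distributions are set by a hidden finite Markov chain whose transition rates are proportional to a small number $\varepsilon$. We assume that the regimes are distinguishable and that all Kullback–Leibler divergences are finite, and we study the least attainable long-run loss per unit time. Its behavior is governed by a combinatorial index $d$. If $d$ is finite, the loss is asymptotic to $\Gamma\varepsilon^{d/(d+1)}$, where $\Gamma>0$ is given by a variational formula. Every $d\geq1$ occurs, although $d\geq2$ requires ties between assets. If $d$ is infinite, the loss is $O(\varepsilon\log(1/\varepsilon))$. When, in addition, each regime has a unique best asset, we find the exact coefficient of $\varepsilon\log(1/\varepsilon)$. It is the growth rate of a sequence of linear programs on the tree of regime histories. We obtain closed forms for the Poisson bandit with switching arms and for identical two-state assets.

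**KEY WORDS:** asset allocation; hidden Markov chain; many-armed bandit problem; rare transitions; stochastic control.

## 1. INTRODUCTION

An agent who learns in an unchanging world can eventually do as well as one who was told the truth. When the world keeps changing, learning carries a permanent cost. The size of that cost measures how well the fully informed agent of rational expectations theory approximates an agent who must learn.

Donchev, Rachev and Steigerwald (2002) study the question for two assets that pay Poisson cash flows with intensities $\lambda>\mu$ and trade places at hidden times. Their work builds on Feldman (1962), Donchev and Yushkevich (1997) and Donchev (1998). They show that the myopic policy is optimal if $\mu=0$ or if switches are frequent enough. For $\mu=0$ they compute the fraction of time spent in the better asset and observe that it tends to one as switches become rare. For $\mu>0$ they have no formula. We ask how fast the loss vanishes, for any finite number of assets and regimes and any irreducible pattern of transitions.

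Let $S$ be a finite set of at least two regimes and $A$ a finite set of assets. Let $Q=(q_{ij})$ be an irreducible generator on $S$ with stationary law $\pi$. We write $i\to j$ if $q_{ij}>0$, and we put $q_i=-q_{ii}$ and $\bar q=\sum_i\pi_iq_i$. The general results hold in both of the following models.

*Discrete model.* The regime $\theta_t$ has transition matrix $I+\varepsilon Q$. In the period $[t,t+1)$ the investor holds one asset $a$. At its end she observes a return drawn from a law $F_{\theta_ta}$ with finite mean $\mu_{\theta_ta}$. Let $U_a(t)$ indicate that $a$ is held. Both $U$ and $\theta$ are constant on periods.

*Poisson model.* The regime has generator $\varepsilon Q$. The investor divides a dollar into fractions $U_a(t)$, and payments from asset $a$ reach her with intensity $U_a(t)\mu_{\theta_ta}$. Here $F_{ia}$ is the Poisson law with mean $\mu_{ia}$, and a period is any interval of length one.

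The investor knows the model but not the path of $\theta$. A policy may use past observations and independent randomization. Let $K_a(i,j)$ be the Kullback–Leibler divergence $\int\log(dF_{ia}/dF_{ja})\,dF_{ia}$. We assume throughout that

$$K_a(i,j)<\infty\ \text{ for all }a,i,j,\qquad \max_aK_a(i,j)>0\ \text{ for }i\neq j. \tag{1.1}$$

Put $\Delta_{ia}=\max_b\mu_{ib}-\mu_{ia}$. The loss over an interval is the integral of $\sum_aU_a(t)\Delta_{\theta_ta}$, and we study

$$R(\varepsilon)=\inf_U\ \limsup_{T\to\infty}\frac1T\,E\int_0^T\sum_aU_a(t)\Delta_{\theta_ta}\,dt .$$

Let $B(i)=\{a:\Delta_{ia}=0\}$ be the set of best assets in regime $i$. The regimes that look like $i$ to a holder of these assets form the set

$$Z(i)=\{j:F_{ja}=F_{ia}\text{ for all }a\in B(i)\}.$$

For $j\in Z(i)$ the gap $\Delta_{ja}$ has the same value $D_{ij}$ for all $a\in B(i)$. Let $H(i)=\{j\in Z(i):D_{ij}>0\}$. A *blind path* of length $k$ from $i$ is a path $i\to j_1\to\cdots\to j_k$ that stays in $Z(i)$ and ends in $H(i)$. Along such a path the investor's assets are overtaken without any change in their own returns. The *depth* $d$ is the least length of a blind path, and $d=\infty$ if there is none.

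We prove that $R(\varepsilon)\sim\Gamma\varepsilon^{d/(d+1)}$ if $d<\infty$, and that $R(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$ if $d=\infty$. Thus the possible orders above $\varepsilon\log(1/\varepsilon)$ are exactly $\varepsilon^{1/2},\varepsilon^{2/3},\varepsilon^{3/4},\ldots$. If best assets are unique, the last step of a shortest blind path is itself a blind path, so $d$ is $1$ or $\infty$. For unique best assets and $d=\infty$ we determine the limit of $R(\varepsilon)/(\varepsilon\log(1/\varepsilon))$.

For a regime that never changes, Presman and Sonin (1990) distinguish problems with bounded and unbounded total loss. The exact logarithmic growth of that loss is due to Lai and Robbins (1985), and its expression as a linear program to Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997). For a rarely switching chain with uncontrolled observations, Khasminskii and Zeitouni (1996) find the exact $\varepsilon\log(1/\varepsilon)$ asymptotics of the filtering error. Our programs combine constraints of the Graves–Lai type with the detection delay of Lorden (1971). Their new feature is that one constraint can involve evidence gathered in several successive regimes.

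For switching bandits the square-root order is familiar. Garivier and Moulines (2011) prove a square-root lower bound, and Min and Russo (2023) obtain upper bounds of order $\sqrt{\varepsilon\log(1/\varepsilon)}$ per period. Hong et al. (2020) bound the loss of Thompson sampling under hidden Markov regimes. The related problem of detecting a single change with costly observations is studied by Banerjee and Veeravalli (2012) and Dalang and Shiryaev (2015). Our main interest is in what lies below the square root, where these works give neither the scale of exponents nor the exact constant.

Two cases remain open. If $d=\infty$ and there are ties, we identify the constant only for identical two-state assets. Infinite divergences, which arise for instance when $\mu=0$, are excluded by (1.1).

Section 2 describes the policies informally. Section 3 states the two main theorems, and Section 4 gives explicit formulas. The proofs of the main theorems are in the appendices.

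## 2. DESCRIPTION OF THE POLICIES

This section is a guide to the proofs and is not used in them. Write $\ell=\log(1/\varepsilon)$.

**Case 1.** Suppose that $d<\infty$. An investor who believes in regime $i$ must occasionally inspect assets outside $B(i)$. A sequential inspection has bounded expected cost if nothing has changed. If inspections are $h$ periods apart, a blind path is completed between two of them with probability of order $(\varepsilon h)^d$. The loss rate is then of order $1/h+(\varepsilon h)^d$, whose minimum is of order $\varepsilon^{d/(d+1)}$.

For example, take a safe asset with mean 2 and a risky asset whose mean moves among 1, 2 and 3 by unit steps. The risky asset must tie with the safe one before overtaking it, and during the tie it can be watched for free. Here $d=2$.

**Case 2.** Suppose that $d=\infty$ and best assets are unique. Every transition that changes the best asset now alters the returns of the asset being held. The investor waits until the log-likelihood ratio in favor of a change is about $\ell$. She then samples other assets, to exclude regimes in which her new choice would be wrong without appearing wrong.

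Such a regime may be reachable only from a regime that she might have confused with the previous one. She can then exclude it now, or she could have excluded its predecessor earlier. The cheapest choice depends on her route through the regimes. For this reason the policy remembers the route, and its sample sizes solve a linear program on the tree of routes.

## 3. FORMAL RESULTS

Let $P_i$ and $E_i$ refer to a regime frozen at $i$. Let $\Lambda_j(t)$ be the likelihood ratio of $j$ against $i$ for the observations up to time $t$. In the discrete model stopping times are integer valued, and densities of times are taken with respect to counting measure. A *sojourn* is the interval between consecutive jumps of $\theta$.

We use three standard facts. First, Markov's inequality for $\sqrt{\Lambda_j}$ gives a constant $\rho<1$ with the following property. If a sample of fixed design includes $n$ returns of an asset $a$ with $F_{ia}\neq F_{ja}$, then

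$$P_i(\Lambda_j\geq x)\leq x^{-1/2}\rho^n. \tag{3.1}$$

Second, Wald's identity holds for integrable stopping times $\tau\leq\tau'$:

$$-E_i\log\frac{\Lambda_j(\tau')}{\Lambda_j(\tau)}=E_i\int_\tau^{\tau'}\sum_aU_a(t)K_a(i,j)\,dt. \tag{3.2}$$

Third, let two regime paths $\theta,\theta'$ be functions of an auxiliary random variable. Let $P$ and $P'$ be the joint laws of that variable and the investor's history when one policy is run against $\theta$ and against $\theta'$. Suppose that, given the auxiliary variable, $\sigma$ is a bounded stopping time and the event $G$ is decided by time $\sigma$. The chain rule for divergence and the data-processing inequality give

$$E\int_0^\sigma\sum_aU_a(t)K_a(\theta_t,\theta'_t)\,dt\ \geq\ P(G)\log\frac1{P'(G)}-\log2. \tag{3.3}$$

We take this form of the change-of-measure argument from Garivier, Ménard and Stoltz (2019).

We first define the constant for $d<\infty$. Fix $i$. For a blind path $J=(j_1,\ldots,j_d)$ from $i=j_0$, put

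$$\omega(J)=D_{ij_d}\prod_{k=1}^dq_{j_{k-1}j_k},\qquad \Lambda_J(t_1,\ldots,t_{d+1})=\prod_{k=1}^d\frac{\Lambda_{j_k}(t_{k+1})}{\Lambda_{j_k}(t_k)} .$$

An *inspection plan* of horizon $M$ is a policy together with a nondecreasing, right-continuous family $(\tau_u)_{0\leq u\leq M}$ of $P_i$-a.s. finite stopping times. The variable $u$ is rescaled waiting time, and $\tau_u$ marks the sampling completed by then. The cost of the plan is

$$E_i\int_0^{\tau_M}\sum_aU_a(t)\Delta_{ia}\,dt+\sum_J\omega(J)\int_{0<s_1<\cdots<s_{d+1}<M}E_i\Lambda_J(\tau_{s_1},\ldots,\tau_{s_{d+1}})\,ds. \tag{3.4}$$

The sum is over blind paths of length $d$ from $i$. We call the two terms the *sampling cost* and the *delay cost*. Let $V_i(M)$ be the infimum of (3.4).

**Theorem 3.1.** Assume (1.1).

(i) If $d<\infty$, the limits $\gamma_i=\lim_{M\to\infty}V_i(M)/M$ exist, the number $\Gamma=\sum_i\pi_i\gamma_i$ is positive and finite, and

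$$R(\varepsilon)\sim\Gamma\,\varepsilon^{d/(d+1)}\qquad\text{as }\varepsilon\to0 .$$

(ii) If $d=\infty$, then $R(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$.

*Proof.* See Appendix 1. □

Now suppose that $d=\infty$ and that each regime $i$ has a unique best asset $b(i)$. Call two regimes *twins* if they have the same best asset and that asset has the same law in both. The class of twins of $i$ is $[i]=Z(i)\setminus H(i)$. Twins have the same sets $Z$ and $H$.

A transition $i\to j$ is *quiet* if $j\in[i]$ and *visible* otherwise. Since $d=\infty$, a visible transition has $j\notin Z(i)$. Write $k\Rightarrow k'$ if $k'$ can be reached from $k$ by zero or more quiet transitions.

A *route* of $r$ steps is a path $x=(x_0\to\cdots\to x_r)$. Its probability is $p(x)=\prod_{s=1}^rq_{x_{s-1}x_s}/q_{x_{s-1}}$. A *shadow* of $x$ is a sequence $y=(y_0,\ldots,y_r)$ with

$$y_0=x_0,\qquad y_s\in[x_s]\ \text{ for }s<r,\qquad y_r\in H(x_r),$$

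in which each step $s=1,\ldots,r$ is of one of three types:

(a) $x_{s-1}\to x_s$ is quiet and $y_{s-1}\Rightarrow y_s$;

(b) $x_{s-1}\to x_s$ is visible and $y_{s-1}\Rightarrow k\to y_s$ for some $k$, with $k\to y_s$ visible;

(c) $s=r$, $x_{r-1}\to x_r$ is visible and $y_{r-1}\Rightarrow y_r$.

A shadow is thus an alternative history that agrees with $x$ on the assets the investor would normally hold, but leaves her in the wrong asset. Type (c) corresponds to a false alarm. Put $e(x,y)=2$ if the last step has type (c), and $e(x,y)=1$ otherwise.

Introduce variables $n_a(x)\geq0$ for each asset $a$ and each route $x$ from $i$ with $1\leq r\leq m$ steps. Define

$$L_m(i)=\min\sum_xp(x)\sum_an_a(x)\Delta_{x_ra}$$

subject to the following constraints on every such route:

$$n_{b(x_{r-1})}(x)\,K_{b(x_{r-1})}(x_r,x_{r-1})\geq1\quad\text{if }x_{r-1}\to x_r\text{ is visible}, \tag{3.5}$$

$$\sum_{s=1}^r\sum_an_a(x_0,\ldots,x_s)\,K_a(x_s,y_s)\geq e(x,y)\quad\text{for every shadow }y\text{ of }x. \tag{3.6}$$

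The program is feasible, since we may set every variable equal to

$$n^*=2/\min\{K_a(j,k):K_a(j,k)>0\}.$$

**Theorem 3.2.** Assume (1.1), that $d=\infty$, and that each regime has a unique best asset. Then $C=\bar q\lim_{m\to\infty}L_m(i)/m$ exists, does not depend on $i$, and

$$R(\varepsilon)=(C+o(1))\,\varepsilon\log(1/\varepsilon)\qquad\text{as }\varepsilon\to0 .$$

Moreover, $C>0$ unless the same asset is best in every regime.

*Proof.* See Appendices 2 and 3. □

## 4. EXPLICIT CASES

We begin with conditions under which the program splits into one small program for each transition.

**Corollary 4.1.** Let the assumptions of Theorem 3.2 hold.

(i) If every $H(i)$ is empty, as must happen when $q_{ij}>0$ for all $i\neq j$, then

$$C=\sum_{i,j:\ b(i)\neq b(j)}\pi_iq_{ij}\,\frac{\Delta_{j\,b(i)}}{K_{b(i)}(j,i)} . \tag{4.1}$$

(ii) If no two distinct regimes are twins, then $C=\sum_{i\to j}\pi_iq_{ij}c_{ij}$. Here $c_{ij}$ is the minimum of $\sum_an_a\Delta_{ja}$ over $n\geq0$ subject to $n_{b(i)}K_{b(i)}(j,i)\geq1$ and

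$$\sum_an_aK_a(j,k)\geq\begin{cases}1,&k\in H(j),\ i\to k,\\ 2,&k\in H(j),\ k=i.\end{cases}$$

*Proof.* In (i) there are no shadows. In (ii) a shadow differs from its route only in the last place. In both cases each constraint involves the variables of a single route and depends only on its last step. The long-run frequency of the step $i\to j$ is $\pi_iq_{ij}/\bar q$. □

Put $\kappa(\mu,\lambda)=\lambda-\mu-\mu\log(\lambda/\mu)$. Consider the two-armed bandit of Donchev, Rachev and Steigerwald (2002) with $\lambda>\mu>0$ and switching rate $\varepsilon$. By (4.1), the least long-run fraction of time in the wrong asset is

$$\frac{R(\varepsilon)}{\lambda-\mu}\sim\frac{\varepsilon\log(1/\varepsilon)}{\kappa(\mu,\lambda)} .$$

We next let the assets switch separately. This model has ties, and $d=\infty$.

**Theorem 4.2.** Suppose that each of $|A|\geq2$ assets is either low, with law $F_0$, or high, with law $F_1$, and that the mean of $F_1$ exceeds that of $F_0$ by $\Delta>0$. Under $Q$, let the assets rise at rate $q_+$ and fall at rate $q_-$ independently. Assume (1.1) and put $K=\int\log(dF_0/dF_1)\,dF_0$. Let $\alpha$ be the stationary probability that at least two assets are high. Then

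$$R(\varepsilon)\sim\frac{\alpha\,q_-\Delta}{K}\,\varepsilon\log(1/\varepsilon).$$

*Proof.* For the lower bound, start in a regime $i$ with at least two high assets. Let $t_1,t_2$ be the next jump times, and suppose first that the expected loss on $[0,t_2)$ is $O(\ell)$. Put $w=\lfloor1/(\varepsilon\ell)\rfloor$. For a high asset $a$, let $P^a$ be the law given that $a$ falls at $t_1$ and that $t_2>t_1+w$. Under $P'$, let $t_1$ have the same law while the regime stays at $i$.

Let $W_a$ be the event that $t_1\geq1$ and $\int_{t_1-1}^{t_1}U_a\geq1/|A|$. It has the same probability under $P^a$ and $P'$. Jumps have hazard rate $O(\varepsilon)$, so the expected allocation to low assets during the unit of time before $t_1$ is $O(\varepsilon\ell)$. Hence $\sum_{a\text{ high}}P'(W_a)\geq1-o(1)$.

Put $G_a=W_a\cap\{\int_{t_1}^{t_1+w}U_a\leq\ell^2\}$. Markov's inequality gives $P^a(G_a)=P'(W_a)-o(1)$. Under $P'$ the path of $U$ is independent of $t_1$. Fix that path. If the value $t_1=t$ realizes $G_a$, then the values in $[t,t+w]$ that do so have measure at most $|A|(\ell^2+1)$. Summing over intervals of length $w$ gives $P'(G_a)=O(\ell^2/w)=O(\varepsilon\ell^3)$. By (3.3),

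$$K\,E^a\int_{t_1}^{t_1+w}U_a\,dt\geq(P'(W_a)-o(1))\ell .$$

Each high asset is the one that falls with probability $q_-/q_i$, and another high asset remains. The expected loss on $[t_1,t_2)$ is therefore at least $(q_-\Delta/(q_iK)-o(1))\ell$.

If we add $\delta>0$ times the expected loss on $[0,t_2)$, this bound holds uniformly over all policies. Sum it over the entrances to the regimes $i$, which occur at rates $\varepsilon\pi_iq_i$. Each instant receives weight at most $1+2\delta$. Letting $\delta\to0$ gives the lower bound.

For the upper bound, put $v=\lceil(1+\delta)\ell/K\rceil$ and visit the assets cyclically, for whole periods. End a visit when the likelihood ratio of $F_0$ against $F_1$ reaches $2$ on the whole visit, or reaches $\varepsilon^{-1-\delta/2}$ on its last $v$ returns. Loss accrues only in *spells*, which are the maximal parts of a visit during which the asset is low.

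A spell that opens a visit has a geometric tail, by (3.1). A spell that begins with a fall has mean length at most $(1+o(1))v$ and second moment $O(\ell^2)$, by the law of large numbers. If no asset is high when a spell begins, loss requires a further jump, so its expectation is $O(\varepsilon)$ times the bound on the second moment. Such spells contribute $O(\varepsilon)$ per unit time.

Within a sojourn, a new visit to a high asset lasts to the end of the sojourn with probability at least $\frac12-O(\varepsilon^{\delta/2})$. A sojourn with a high asset therefore contains $O(1)$ new visits on average, and the spells that open them contribute $O(\varepsilon)$ per unit time. Finally, falls of the held asset that leave another asset high occur at rate at most $\varepsilon q_-\alpha$. Each costs at most $(1+o(1))\Delta v$ on average. Let $\delta\to0$. □

The last example shows that every depth occurs.

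**Theorem 4.3.** Fix $d\geq1$ and $0<\mu<\nu<\lambda$. In the Poisson model let the regimes follow the cycle $0\to1\to\cdots\to d\to0$, each step at rate $\varepsilon$. Asset $0$ always has intensity $\nu$. For $1\leq k\leq d$, asset $k$ has intensity $\mu$ outside regime $k$. In regime $k$ its intensity is $\nu$ if $k<d$ and $\lambda$ if $k=d$. Then

$$R(\varepsilon)\sim\left[\frac{(\lambda-\nu)(\nu-\mu)^d}{\kappa(\mu,\nu)^{d-1}\kappa(\mu,\lambda)}\right]^{1/(d+1)}\varepsilon^{d/(d+1)} .$$

*Proof.* We have $Z(k)=\{k\}$ for $k\geq1$, so the only shortest blind path is $0\to1\to\cdots\to d$. Thus $\Gamma=\gamma_0/(d+1)$. Put $\kappa_k=K_k(0,k)$. By the inequality of arithmetic and geometric means, it suffices to prove

$$\gamma_0=\min_{n>0}\Big\{(\nu-\mu)\sum_kn_k+(\lambda-\nu)\prod_k(n_k\kappa_k)^{-1}\Big\}. \tag{4.2}$$

Take plans of cost at most $V_0(M)+1$ that do not use asset $0$ (see Appendix 1). Put $I_k(u)=\kappa_kE_0\int_0^{\tau_u}U_k\,dt$, and pass to a sequence $M\to\infty$ along which $I_k(M)/M\to n_k\kappa_k$. By (3.2) and Jensen's inequality,

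$$E_0\Lambda_J\geq\exp\Big(-\sum_k[I_k(s_{k+1})-I_k(s_k)]\Big).$$

Fix the differences $y_k=s_{k+1}-s_k$ and let $|y|$ be their sum. The integral of $I_k(s_{k+1})-I_k(s_k)$ over $s_1$ is at most $y_kI_k(M)$. By Jensen's inequality again, the delay cost is at least

$$(\lambda-\nu)\int_{y>0,\ |y|<M}(M-|y|)\exp\Big(-\frac{\sum_ky_kI_k(M)}{M-|y|}\Big)\,dy .$$

Divide by $M$ and apply Fatou's lemma to obtain "$\geq$" in (4.2).

Conversely, at $u=z,2z,\ldots$ hold each asset $k\geq1$ until $\log\Lambda_k$ has fallen by $zn_k\kappa_k$. This process has no downward jumps, so the level is hit exactly, after mean time $zn_k$. Then $\Lambda_J\leq\prod_ke^{-n_k\kappa_k(y_k-z)}$. Integrate and let $z\to0$. □

## 5. PROOF OF THEOREM 3.1 (APPENDIX 1)

Put $\eta=\varepsilon^{d/(d+1)}$ if $d<\infty$, so that $\varepsilon^d=\eta^{d+1}$. Put $\eta=\varepsilon$ if $d=\infty$. We assign a jump at time $t$ to the activity in progress just before $t$. An activity of expected duration $s$ then contains a jump with probability $O(\varepsilon s)$.

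A *round* consists of holding each asset for one period. With $k_0=\lceil C_0\ell\rceil$ we define three procedures.

- An *audit* takes $k_0$ rounds and reports a regime of maximum likelihood. It *errs* if the regime is constant during it and the report is wrong.
- A *check* of $i$ holds each asset in $B(i)$ for $k_0$ periods. It passes if $i$ has greater likelihood than every $j\notin Z(i)$. It *errs* if it fails while the regime stays in $Z(i)$, or passes while the regime is constant and outside $Z(i)$.
- A *probe* of $i$ takes rounds until the likelihood ratio on those rounds of every $j\neq i$ against $i$ is at most $\frac12$.

By (3.1), a probe has finite mean duration under $P_i$. Also by (3.1), we can fix $C_0$ so that an audit or check errs with conditional probability at most $\varepsilon^3$.

**Lemma 5.1.** There are a constant $C_1$ and a policy, called the *reserve policy*, whose expected loss in time $t$ is at most $C_1\ell(1+\eta t)$ from any initial regime, for all small $\varepsilon$.

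*Proof.* Audit, and then check the reported regime $i$ repeatedly. Start again whenever a check fails. Also start again at every multiple of $\lceil1/\eta\rceil$. It suffices to bound the expected loss on one such interval by $O(\ell)$.

Let $s=|A|k_0$. With probability $1-O(\varepsilon\ell)$ no procedure errs, no jump occurs by time $3s$, and no two jumps are within $3s$ of each other. The exceptional event costs $O(\varepsilon\ell/\eta)=O(\ell)$.

Outside that event every audit is correct, and a jump out of $Z(i)$ is followed within time $3s$ by a completed audit. The loss is thus $O(\ell)$ at the start and $O(\ell)$ for each jump, apart from time spent in $H(i)$. The expected number of jumps is $O(1)$.

To reach $H(i)$ without leaving $Z(i)$ is impossible if $d=\infty$. Otherwise it takes at least $d$ jumps. This has probability $O((\varepsilon/\eta)^d)=O(\eta)$ and contributes $O(1)$. □

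The lemma proves part (ii). From now on in this section $d<\infty$.

Assets in $B(i)$ cost nothing in (3.4), and their returns have the same law throughout $Z(i)$. Within a plan they serve only as a source of randomness. We may simulate their returns and delete the time allocated to them, so $V_i(M)$ is unchanged if plans are forbidden to use $B(i)$. For such plans $E_i\tau_M$ is at most a constant times the sampling cost. Note also that a shortest blind path from $i$ does not return to $i$.

**Lemma 5.2.** The limit $\gamma_i$ exists, equals $\sup_MV_i(M)/M$, and is finite. It is positive if a blind path of length $d$ starts at $i$.

*Proof.* A plan of horizon $M+M'$ restricts to a plan of horizon $M$. Given the history at $\tau_M$, its continuation is a plan of horizon $M'$. Dropping the tuples $s$ that straddle $M$ gives $V_i(M+M')\geq V_i(M)+V_i(M')$. Since $V_i\geq0$, the limit exists and equals the supremum.

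The plan that makes one probe at each integer $u$ has $\Lambda_J\leq2^{1-(s_{d+1}-s_1)}$. Its cost is $O(M)$, so $\gamma_i<\infty$.

If a plan has sampling cost $y$, then (3.2) and Jensen's inequality give $E_i\Lambda_J\geq e^{-cy}$ for a constant $c$. Hence $V_i(1)\geq\inf_{y\geq0}\{y+\omega(J)e^{-cy}/(d+1)!\}>0$. □

*The lower bound.* Fix $M$ and $\delta>0$, and put $T=\lceil(1+\delta)M/\eta\rceil$. We show that the expected loss on $[0,T]$ from regime $i$ is at least $V_i(M)-o(1)$, uniformly over policies.

Put $v(t)=\sum_{a\in B(i)}U_a(t)$. Retain only the loss incurred before any jump, and the loss on $B(i)$ incurred after exactly $d$ jumps along a blind path. Change the measure to $P_i$ and use $v\leq1$. The expected loss is at least $(1-O(\varepsilon T))W-O((\varepsilon T)^d)$, where

$$W=E_i\int_0^T\sum_aU_a\Delta_{ia}\,dt+\eta^{d+1}\sum_J\omega(J)\,E_i\int_{0<t_1<\cdots<t_{d+1}<T}\Lambda_J(t)\prod_{k=1}^{d+1}v(t_k)\,dt .$$

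The term $O((\varepsilon T)^d)$ covers, in the discrete model, the tuples with $t_1<1$ or with two entries in one period. Since $\varepsilon T\to0$, it remains to prove $W\geq V_i(M)-o(1)$. We may assume $W\leq V_i(M)$.

Put $u^*=\eta\int_0^Tv\,dt$. For $u<u^*$ define $\tau_u=\inf\{t:\eta\int_0^tv>u\}$, rounded down in the discrete model. On the event $G=\{u^*\leq M\}$ the allocation outside $B(i)$ is at least $\delta M/\eta$. Hence $P_i(G)=O(\eta)$.

We must complete the plan on $G$. Provisionally put $\tau_u=T$ for $u\geq u^*$, and let $X$ be the sum over $J$ of the integrals of $\Lambda_J(\tau_{s_1},\ldots,\tau_{s_{d+1}})$ over the simplex in (3.4). The variable $X$ is known at time $T$, and optional stopping gives $E_iX=O(1)$. On $G$, make $\lceil\log_2(1+X)\rceil$ probes after time $T$, and redefine $\tau_u$ for $u\geq u^*$ to be the time when they end.

By a change of variables, the sampling before $T$ and the tuples with $s_{d+1}<u^*$ together cost at most $W$. For tuples with $s_1<u^*\leq s_{d+1}$, the probes multiply $\Lambda_J$ by at most $1/(1+X)$. For tuples with $s_1\geq u^*$ we have $\Lambda_J=1$. The remaining cost, including the probes, is therefore at most a constant times $E_i[1+\sqrt X;\,G]$. This is $O(\sqrt\eta)$ by the Cauchy–Schwarz inequality. Thus $V_i(M)\leq W+o(1)$.

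Apply the bound to consecutive blocks of length $T$, conditioning on the entire past at the start of each. The law of the starting regime tends to $\pi$, so

$$\liminf_{\varepsilon\to0}\frac{R(\varepsilon)}\eta\geq\sum_i\pi_i\frac{V_i(M)}{(1+\delta)M}.$$

Let $\delta\to0$ and $M\to\infty$.

*The upper bound.* Use blocks of length $N=\lceil\ell^2/\eta\rceil$ and put $M=N\eta$. Note that $\varepsilon N\ell^k\to0$ for every fixed $k$.

Begin a block with an audit. If it reports $i$, choose a plan for $i$ of horizon $M$ that avoids $B(i)$ and costs at most $\gamma_iM+1$. Draw independent points $u_n$, uniform on $[n\eta,(n+1)\eta)$, for $0\leq n<N$. For each $n$ in turn, advance the plan to $\tau_{u_n}$ and then insert one *waiting period*. Use the waiting periods for consecutive checks of $i$, and do not show their returns to the plan.

Sound an alarm if a check fails or if the total time spent on the plan reaches $\lceil\ell^4\rceil$. After an alarm use the reserve policy. Stop all activities at the end of the block.

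Suppose that the block starts in regime $i$. The audit costs $O(\ell)$. Consider the event that, before the alarm, a procedure errs, or a jump occurs during the audit or the plan, or two jumps occur within $2\ell^4$ of each other. It has probability $O(\varepsilon\ell^4)$, so it contributes $O(\varepsilon N\ell^4)=o(1)$. We bound the remaining loss in four parts.

1. Under $P_i$ the plan has mean duration $O(\ell^2)$. An alarm therefore has probability $O(\ell^{-2})+O(\varepsilon N)$. By Lemma 5.1 the conditional expected loss after it is $O(\ell^3)$. This part is $O(\ell)$.

2. The expected loss on the plan before the first jump is at most its sampling cost. The expected loss on the plan after the first jump is $O(\varepsilon N\ell^4)=o(1)$.

3. If the regime leaves $Z(i)$, an alarm follows within time $2\ell^4$. The intervening loss contributes $O(\varepsilon N\ell^4)=o(1)$.

4. Any other loss occurs in a waiting period after a blind path has been traversed. Blocks with more than $d$ jumps contribute $O((\varepsilon N)^{d+1}N)=O(\varepsilon NM^{d+1})=o(1)$. Otherwise the jumps follow a blind path $J$ of length $d$, in waiting periods $n_1\leq\cdots\leq n_d$, and the loss occurs in a waiting period $n_{d+1}\geq n_d$. Tuples with two equal indices contribute $O((\varepsilon N)^d)=o(1)$.

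It remains to count the tuples in part 4 with distinct indices. The $k$th jump has conditional probability at most $\varepsilon q_{j_{k-1}j_k}$. For period $n_{d+1}$ to be reached, the intervening parts of the plan must end in finite time while being run in the regimes $j_1,\ldots,j_d$. By a change of measure, the tuple contributes at most

$$\varepsilon^d\,\omega(J)\,E_i\Lambda_J(\tau_{u_{n_1}},\ldots,\tau_{u_{n_{d+1}}}).$$

Since $\varepsilon^d=\eta^{d+1}$, averaging over the $u_n$ turns this into the part of the delay cost belonging to one cube of side $\eta$. These cubes are disjoint and lie in the simplex. Their total is at most the delay cost.

The expected loss in the block is therefore at most $\gamma_iM+O(\ell)$. Dividing by $N$ and averaging over $\pi$ gives $R(\varepsilon)\leq\eta(\Gamma+O(1/\ell))$. □

## 6. THE LOWER BOUND IN THEOREM 3.2 (APPENDIX 2)

**Lemma 6.1.** The differences $|L_m(i)-L_m(j)|$ are bounded in $m$.

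*Proof.* On a route from $i$, let $k\geq1$ be the first index with $x_k=j$. Set all variables equal to $n^*$ up to and including step $k$. After that, use an optimal solution for $j$ on the route $(x_k,\ldots,x_r)$. Constraint (3.5) holds.

If a shadow differs from its route at a step where $n^*$ is used, then (3.6) holds by (1.1). Otherwise $k<r$ and $y_k=j$, so $(y_k,\ldots,y_r)$ is a shadow of $(x_k,\ldots,x_r)$ with the same value of $e$. Again (3.6) holds. The hitting index $k$ has finite mean, so $L_m(i)\leq L_m(j)+O(1)$. □

Let $0=t_0<t_1<\cdots$ be the jump times, and let $Y_k$ be the loss on $[0,t_k)$.

**Lemma 6.2.** Fix $m$ and $\delta>0$. If $\theta_0=i$, then uniformly over policies

$$E\big[Y_{m+1}+\delta Y_{|S|(m+1)}\big]\geq(L_m(i)-o(1))\,\ell .$$

*Proof.* It suffices to consider a sequence of policies, with $\varepsilon\to0$, along which the left side is $O(\ell)$. For a route $x$ of $r\leq m$ steps and $a\neq b(x_r)$, put

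$$n_a(x)=\ell^{-1}E\Big[\int_{t_r}^{t_{r+1}}U_a\,dt\ \Big|\ \text{the first $r$ jumps follow }x\Big].$$

Put $n_{b(x_r)}(x)=n^*$. These numbers are bounded, and their objective value is at most $EY_{m+1}/\ell$. We show that they satisfy the constraints up to $o(1)$. Every limit point is then feasible, which proves the lemma.

Condition on $x$. The sojourn lengths are independent and exponential or geometric, with means of order $1/\varepsilon$. Fix $s<r$ and put $\xi=t_{s+1}-t_s$. Let $f(t)$ be the expected allocation outside $b(x_s)$ at time $t_s+t$ if the regime were to remain at $x_s$. The bound on the loss gives $\int f(t)P(\xi>t)\,dt=O(\ell)$. For $1\leq z\leq1/\varepsilon$ we have $P(|\xi-t|\leq z)=O(\varepsilon z)P(\xi>t)$. Hence

$$\int_0^\infty f(t)\,P(|\xi-t|\leq z)\,dt=O(\varepsilon z\ell). \tag{6.1}$$

*Constraint (3.5).* We may assume that $b=b(x_{r-1})$ differs from $b(x_r)$. Let $P$ be the law given $x$. Under $P'$ keep the same times $t_s$, but let the regime remain at $x_{r-1}$ after $t_{r-1}$.

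Put $z=\lceil\ell^2\rceil$. Let $\sigma_0$ be the time at which the total allocation outside $b$ since $t_r$ reaches 1. Put $\sigma=\min(\sigma_0,t_r+z,t_{r+1})$ and $G=\{\sigma=\sigma_0\}$.

If $G$ fails under $P$, then either $t_{r+1}<t_r+z$ or the loss is at least $(z-1)\Delta_{x_rb}$. Thus $P(G)\to1$. By (6.1) and Markov's inequality, $P'(G)=O(\varepsilon\ell^3)$. The left side of (3.3) is at most $\ell\,n_b(x)K_b(x_r,x_{r-1})+O(1)$, and the right side is at least $(1-o(1))\ell$. This gives (3.5) up to $o(1)$.

*Constraint (3.6).* Let $y$ be a shadow of $x$ and put $w=\lfloor1/(\varepsilon\ell)\rfloor$. Let $P$ be the law given $x$ and given that the first $r+1$ sojourn lengths lie between $(|S|+1)w$ and $\sqrt\ell/\varepsilon$. The added condition has probability $1-o(1)$.

We build a path $\theta'$ from the shadow. For each step $s$, choose a quiet path with fewer than $|S|$ transitions that realizes the relation $\Rightarrow$ in (a), (b) or (c). Place its successive jumps independently and uniformly in successive intervals of length $w$, beginning at $t_s-|S|w$. In type (b), place the visible jump at $t_s$. Let $\theta'$ stay at $y_r$ from $t_r$ until $T^*=(r+1)\lceil\sqrt\ell/\varepsilon\rceil$. Let $P'$ be the law when $\theta'$ generates the returns.

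During the sojourn in $x_s$ the path $\theta'$ lies in $Z(x_s)$, so the asset $b(x_s)$ contributes no divergence. Moreover, $\theta'=y_s$ there, except during the last $|S|w$ units of time when $s<r$. By (6.1) these final stretches contribute $O(1)$. With $\sigma=t_r+w$, the left side of (3.3) is therefore at most

$$\ell\Big(\sum_{s=1}^r\sum_an_a(x_0,\ldots,x_s)K_a(x_s,y_s)+o(1)\Big). \tag{6.2}$$

We next compare $P'$ with a law $P''$ under which the bound on the loss applies. Under $P''$, let $\theta'$ be the original Markov chain on $[0,T^*]$, started at $i$. Restrict to the event that it visits exactly the sequence of states just constructed. The times $t_s$ of type (b) are then among its jump times. Let the other times among $t_1,\ldots,t_r$ be independent and uniform on $[0,T^*]$.

Suppose that $t_1,\ldots,t_r$ and the quiet jump times number $k$ in all. Their joint density under $P'$ is $O((\varepsilon\ell)^k)$. At the same points their density under $P''$ is at least $(c\varepsilon/\sqrt\ell)^ke^{-O(\sqrt\ell)}$, with $c>0$. Given these times, the investor's history has the same law under both. Hence, for events determined by these times and her history up to $T^*$,

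$$P'\leq\varepsilon^{-o(1)}P''. \tag{6.3}$$

The path $\theta'$ has at most $|S|m$ jumps. Its loss on $[0,T^*]$ is thus part of $Y_{|S|(m+1)}$, and has integral $O(\ell)$ under $P''$.

Put $b=b(x_r)$ and $G_1=\{\int_{t_r}^{t_r+w}U_b\geq w/2\}$. Markov's inequality gives $P(G_1)\to1$. Since $b$ is inferior in $y_r$, the event $G_1$ forces a loss of order $w$ against $\theta'$. Thus $P''(G_1)=O(\ell/w)$, and (6.3) gives $P'(G_1)\leq\varepsilon^{1-o(1)}$. Together with (3.3) and (6.2), this settles the case $e(x,y)=1$.

If $e(x,y)=2$, then $y_r$ is a twin of $x_{r-1}$, so $b$ is also inferior in $x_{r-1}$. Let $\hat t$ be the time at which the allocation to $b$ since $t_{r-1}$ reaches $\ell^2$, and put

$$G_2=G_1\cap\{t_r\leq\hat t\leq t_r+2\ell^2\}.$$

Under $P$, with probability tending to one, inferior assets receive less than $\ell^2$ in each of the sojourns in $x_{r-1}$ and $x_r$. Hence $P(G_2)\to1$.

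Under $P''$ the time $t_r$ is uniform, and it is independent of $\hat t$ and of the loss on $[0,T^*]$. The event $G_2$ requires both a loss of order $w$ and $|t_r-\hat t|\leq2\ell^2$. Therefore $P''(G_2)=O(\ell/w)\,O(\ell^2/T^*)$, and $P'(G_2)\leq\varepsilon^{2-o(1)}$. Now (3.3) and (6.2) give (3.6) up to $o(1)$. □

Apply Lemma 6.2 at every $(m+1)$th jump before a time $T$, conditioning on the past. As $T\to\infty$, the expected number of these jumps is asymptotic to $\varepsilon\bar qT/(m+1)$. Each instant receives weight at most $1+\delta|S|$, and the expected loss counted after $T$ is bounded in $T$. Letting $T\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$, we obtain

$$\liminf_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon\ell}\geq\frac{\bar q\,\min_iL_m(i)}{m+1}\qquad\text{for every }m. \tag{6.4}$$

## 7. THE UPPER BOUND IN THEOREM 3.2 (APPENDIX 3)

Fix $m$ and $\delta\in(0,1)$. For each initial regime fix an optimal solution $n$ of the program defining $L_m$. Constants in $O(\cdot)$ may depend on these choices. Put

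$$T=\Big\lceil\frac m{\varepsilon\bar q}\Big\rceil,\qquad h=\Big\lceil\frac1{\varepsilon\sqrt\ell}\Big\rceil,\qquad v_{ij}=\Big\lceil\frac{(1+\delta)\ell}{K_{b(i)}(j,i)}\Big\rceil\quad\text{for }j\notin Z(i).$$

A *poll* takes $\lceil\ell^{1/4}\rceil$ rounds and reports a regime of maximum likelihood. In a constant regime it is wrong with probability $O(\rho^{\ell^{1/4}})$.

Call a string of returns of asset $a$ *$j$-typical* if the following holds for every regime $k$ and every $v$: on each run of $v$ consecutive returns, the log-likelihood ratio of $F_{ja}$ against $F_{ka}$ is at least $vK_a(j,k)-\beta$. All strings used below have length $O(\ell)$. By the strong law of large numbers we can choose $\beta=o(\ell)$ so that such a string drawn from $F_{ja}$ is $j$-typical with probability $1-o(1)$. On the other hand, if a specified run of $v$ returns is drawn from $F_{ka}$, Markov's inequality gives

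$$P(\text{the string is $j$-typical})\leq\exp(\beta-vK_a(j,k)). \tag{7.1}$$

The bounds from disjoint runs multiply.

The policy works in blocks of length $T$. A block opens with an audit, whose report is $x_0$. The policy keeps a route $x$, initially $(x_0)$, and proceeds in stages. A stage in which $x$ ends at $i$ has three parts.

1. *Holding.* Hold $b=b(i)$. After every $h$ holding periods take a routine poll, and resume holding if it reports $i$. Sound an alarm as soon as, for some $j\notin Z(i)$, the last $v_{ij}$ holding returns of this stage are $j$-typical. An alarm takes priority over a routine poll, ends the holding, and is followed by a poll.

2. *Proposal.* Let $j$ be the report of the last poll. Continue only if $x$ has fewer than $m$ steps and one of two conditions holds. Either the poll was routine and $i\to j$ is quiet. Or the poll followed an alarm, $i\to j$ is visible, and the last $v_{ij}$ holding returns are $j$-typical.

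3. *Test.* Collect $\lceil(1+\delta)n_a(x,j)\ell\rceil$ returns from each asset $a$. After an alarm, count the last $v_{ij}$ holding returns toward the quota for $b$, as (3.5) permits. Then check $j$. If the check passes and the new returns of each asset are $j$-typical, *accept* $j$: replace $x$ by $(x,j)$ and begin a new stage.

If the policy does not continue in part 2 or does not accept in part 3, it uses the reserve policy to the end of the block. There are at most $m+1$ stages. The polls take total time $O(\ell^{3/4})$, and the tests take total time $O(\ell)$.

We call each of the following a *mishap* if it occurs before the reserve policy starts:

(M1) the audit errs, or a jump occurs during the audit, a poll or a test;

(M2) during holding, the regime jumps from a state outside $[i]$;

(M3) a regime $j$ is accepted while the true regime is outside $[j]$.

**Lemma 7.1.** The probability of a mishap in a block is $O(\varepsilon\ell)$.

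*Proof.* The bound is clear for (M1). Before the first mishap, every stage starts with the regime in $[i]$. If the regime leaves $[i]$, it enters some $k\notin Z(i)$. While it stays there, each further group of $v_{ik}$ holding periods produces an alarm with probability at least $\frac12$. The holding time spent at $k$, divided by $\ell$, therefore has a geometric tail. So the first mishap is of type (M2) with probability $O(\varepsilon\ell)$.

Suppose that the first mishap is of type (M3) and produces the route $x=(x_0,\ldots,x_r)$. Put $y_0=x_0$, and let $y_s$ be the true regime during the $s$th test. Then $y_s\in[x_s]$ for $s<r$. Unless a check errs, which has probability $O(\varepsilon^3)$, we have $y_r\in Z(x_r)$ and hence $y_r\in H(x_r)$.

We claim that $y$ is then a shadow of $x$. During stage $s$ the regime makes some quiet jumps, followed by at most one visible jump. If $x_{s-1}\to x_s$ is quiet, then $y_s\in Z(x_s)=Z(x_{s-1})$, so no visible jump occurred and the step has type (a). If $x_{s-1}\to x_s$ is visible and a visible jump occurred, the step has type (b). In the remaining case $y_s\in[x_{s-1}]$, which is disjoint from $[x_s]$. Then $s=r$ and the step has type (c).

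There are finitely many pairs $(x,y)$. Fix one and put

$$I_s=(1+\delta)\sum_an_a(x_0,\ldots,x_s)K_a(x_s,y_s).$$

We bound the probability that stage $s$ accepts $x_s$ in regime $y_s$, without (M1) or (M2). Condition on the regime path and on the history at the start of the stage. The timetable of holding periods is then fixed for as long as holding continues. Write $i=x_{s-1}$, $j=x_s$ and $b=b(i)$.

For type (a), the bound (7.1) applied to the test gives $\varepsilon^{I_s-o(1)}$.

For type (c), the holding returns have law $F_{y_sb}$. There are at most $T$ possible positions for the alarm, so (7.1) gives $\varepsilon^{I_s-1-o(1)}$.

For type (b), the holding continues for more than $\ell^3$ periods after the visible jump with probability $O(\varepsilon^3)$. Consider each of the other $O(\ell^3)$ positions of the alarm. Its window consists of $v'$ returns with law $F_{ib}$, at most one return that straddles the jump, and $v''$ returns with law $F_{y_sb}$. Since $v'+v''\geq v_{ij}-1$,

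$$v'K_b(j,i)+v''K_b(j,y_s)\geq\min\{(1+\delta)\ell,\ v_{ij}K_b(j,y_s)\}-O(1).$$

Including the new returns of the test, we obtain the bound $\varepsilon^{\min(1+\delta,\,I_s)-o(1)}$.

If some step of type (b) has $I_s\geq1+\delta$, that step alone bounds the probability of $(x,y)$ by $\varepsilon^{1+\delta-o(1)}$. Otherwise multiply the conditional bounds. By (3.6), with $e=e(x,y)$, the resulting exponent is at least

$$(1+\delta)e-(e-1)-o(1)\geq1+\delta-o(1).$$

Thus the first mishap is of type (M3) with probability $o(\varepsilon)$. □

**Lemma 7.2.** The expected loss in a block after the first mishap is $O(\sqrt\ell)$.

*Proof.* Condition on the full history at the first mishap. The remaining audit, polls and tests cost $O(\ell)$, and by Lemma 5.1 so does the reserve policy. All other loss occurs during holding, while the regime is outside $[i]$.

Divide that time into stretches on which both the regime and the stage are constant. The expected number of stretches is $O(1)$. In each, a routine poll reports the true regime with probability at least $\frac12$, and such a report ends the stage. A stretch therefore has expected length $O(h)$.

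The conditional expected loss is thus $O(h)$. Lemma 7.1 gives the bound $O(\varepsilon\ell h)=O(\sqrt\ell)$. □

*Proof of Theorem 3.2.* Let $Y$ be the loss in a block up to the first mishap or the start of the reserve policy, whichever is earlier. By the geometric tail found in the proof of Lemma 7.1, $EY^2=O(\ell^2)$. Events of probability $o(1)$ therefore contribute $o(\ell)$ to $EY$.

With probability $1-o(1)$, all of the following hold until the reserve policy starts.

- There is no mishap, every poll is correct, and no check errs.
- Every test of the true regime ends in acceptance.
- The jumps are more than $3h$ from each other and from the start of the block.
- No jump occurs in the $2\max v_{ij}$ periods before a scheduled routine poll. These periods have total length $O(\ell^{3/2})$.
- No alarm sounds before the regime leaves $[i]$. By (7.1), such an alarm has probability at most $T\varepsilon^{1+\delta-o(1)}$.
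- After a visible jump $i\to j$, an alarm sounds within $v_{ij}+1$ periods, and its window is $j$-typical.

To verify the last item, note that the first $v_{ij}$ complete periods after the jump are $j$-typical with probability $1-o(1)$. An earlier alarm for a regime $k$ with $F_{kb}=F_{jb}$ is also an alarm for $j$. For any other $k\notin Z(i)$, the law $F_{kb}$ differs from both $F_{ib}$ and $F_{jb}$. Each of the $O(\ell)$ relevant windows is then $k$-typical with probability at most $\varepsilon^{c-o(1)}$ for some $c>0$, by (7.1).

On this event the recorded route follows the true route for its first $m$ steps, and the reserve policy does not start before the jump time $t_{m+1}$. For $1\leq r\leq m$, the loss in the sojourn that follows the $r$th jump is at most

$$(1+\delta)\,\ell\sum_an_a(x_0,\ldots,x_r)\Delta_{x_ra}+o(\ell).$$

The initial sojourn and the reaction to the $(m+1)$th jump together cost at most $C_2\ell$, where $C_2$ does not depend on $m$ or $\delta$. Combining these bounds with Lemmas 5.1 and 7.2, the expected loss in a block that starts in regime $i$ is at most

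$$\ell\big[(1+\delta)L_m(i)+C_2+C_1+C_1\,\varepsilon E(T-t_{m+1})^++o(1)\big].$$

As $\varepsilon\to0$, the quantity $\varepsilon E(T-t_{m+1})^+$ tends to $E(m/\bar q-\zeta_{m+1})^+$, where $\zeta_k$ is the $k$th jump time of the chain with generator $Q$. Since $\zeta_k/k\to1/\bar q$ almost surely, this limit is $o(m)$. Divide by $T$, let $\varepsilon\to0$, and then let $\delta\to0$. We obtain

$$\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon\ell}\leq\frac{\bar q\,\max_iL_m(i)+o(m)}m. \tag{7.2}$$

By (6.4), (7.2) and Lemma 6.1,

$$\bar q\limsup_{m\to\infty}\frac{L_m(i)}m\leq\liminf_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon\ell}\leq\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon\ell}\leq\bar q\liminf_{m\to\infty}\frac{L_m(i)}m .$$

All four quantities are therefore equal, for every $i$. Finally, constraint (3.5) alone shows that $C$ is at least the right side of (4.1). By irreducibility, that sum is positive unless $b(i)$ is the same for all $i$. □
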